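# A Full Block of Orthogonal Random Features Is Asymptotically Optimal Among All Consistent Feature Maps for the Gaussian Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

One block of orthogonal random features maps $\mathbb R^n$ into $\mathbb R^{2n}$. Existing optimality results compare it with other ways of sampling Fourier frequencies. We compare it with arbitrary feature maps, random or deterministic, requiring only that they are chosen independently of the inputs and that their average bias vanishes. For the Gaussian kernel, we prove that as $n\to\infty$ no such map into $\mathbb R^{2n}$ has smaller leading-order mean squared error, at any distance. Error is averaged over pairs of points drawn from a region much wider than the bandwidth. With any fixed number $k$ of blocks, no such map of the same dimension gains more than a factor $2-1/k$. The results extend to radial kernels with concentrated Fourier measures. Among nonconstant radial kernels that are positive definite in every dimension, one block with independent lengths is optimal only for the Gaussian. The proof bounds the error by the overlap between tangent spaces of the feature map.

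## 1 INTRODUCTION

Random feature maps (Rahimi and Recht, 2007) replace a kernel by an inner product of finite-dimensional vectors. The cost of learning grows with the number of features, so one wants the most accurate map of a given dimension.

For the Gaussian kernel, Yu et al. (2016) found that making the frequencies orthogonal reduces the mean squared error (MSE). Choromanski et al. (2018) studied this effect for radial basis function kernels (RBFs), expressed the gain through a *charm* function, and proved a first optimality theorem. Their competitors are "smooth" Fourier estimators, whose frequencies have independent lengths and nearly orthogonal directions.

Later work developed optimal couplings (Rowland et al., 2018; Reid et al., 2023, 2025), spherical-radial quadrature (Munkhoeva et al., 2018; Belhadji et al., 2024) and explicit variance formulas (Demni and Kadri, 2023). In these works the form of the features is fixed and the sampling varies. Other comparisons concern independently sampled features (Sernau et al., 2024) or estimators built from Gaussian projections (Honorio and Li, 2017).

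A feature map need not have any of these forms. It could be a deep network, a polynomial sketch or a deterministic embedding. Could such a map beat orthogonal features? In particular, is it wasteful to spend two coordinates, a sine and a cosine, on each direction?

For one full block in high dimension, both answers are no. As far as we know, this is the first sharp optimality theorem for orthogonal features that places no restriction on the form of the competing map. Our contributions are as follows.

- In §3: An exact formula for the error of orthogonal features, averaged over a Gaussian displacement. It identifies the charm of the Gaussian kernel as a variance.
- In §4: A lower bound for all consistent maps into $\mathbb R^{D}$ with $D\le\alpha n$, for kernels with concentrated Fourier measures. At $\alpha=2$, orthogonal features attain it at every distance. Any map that matches them is asymptotically a local isometry after smoothing. Theorems 4.1 and 4.2 are the main results.
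- In §5: Consequences for Gram matrices and worst-case error, and a proof that optimality fails for every non-Gaussian scale mixture.

The optimality results are asymptotic in $n$, with no rate. They concern maps that must serve a region whose radius grows, however slowly, relative to the bandwidth.

The proof uses several classical ideas. These are the rank–trace inequality (Welch, 1974; Alon, 2009), variance bounds by projection onto Gaussian linear forms (Cacoullos, 1982), and forward and backward martingales of a reversible chain (Lyons and Zheng, 1988). Naor et al. (2006) applied the last of these to metric embeddings. The new step is to apply these ideas to the Jacobian of the feature map.

## 2 FEATURE MAPS AND THEIR ERROR

### 2.1 Fourier Features

For each $n$, let $K=K_n$ be an RBF on $\mathbb R^n$,
$$K(x,y)=\int\cos\langle w,x-y\rangle\,\mu_n(dw),$$
where $\mu_n$ is a rotation-invariant probability measure. We also write $K(z)$ for $K(x,x+z)$. Frequencies $w_1,\dots,w_m$ define the map
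$$x\mapsto m^{-1/2}\big(\cos\langle w_i,x\rangle,\ \sin\langle w_i,x\rangle\big)_{i=1}^m\in\mathbb R^{2m}.$$

Let $m=kn$. The map $\Phi_k^{\rm iid}$ uses independent frequencies from $\mu_n$. The map $\Phi_k^{\rm ort}$ uses $k$ independent blocks. In each block the directions form a uniformly random orthonormal basis, and the lengths are independent with the law of $\|w\|$, $w\sim\mu_n$.

**Definition 2.1.** *The measures $\mu_n$ are* concentrated *if $\|w\|^2/n\to1$ in probability.*

This is a normalized, two-sided form of the condition of Choromanski et al. (2018). It holds for the Gaussian kernel $e^{-\|z\|^2/2}$, and for the Bessel kernels with $\mu_n$ uniform on the sphere of radius $\sqrt n$.

### 2.2 General Feature Maps

A *feature map* is a jointly measurable function $\Phi(\omega,x)\in\mathbb R^D$ of a random seed $\omega$ and a point $x\in\mathbb R^n$. Its kernel estimate is $\hat K(x,y)=\langle\Phi(x),\Phi(y)\rangle$.

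The error of such a map can depend on location, so we average over pairs. Fix any radii $R_n\to\infty$ and let $\gamma_n=N(0,R_n^2I/n)$. Let $(x_s)_{s\ge0}$ be the stationary Ornstein–Uhlenbeck process, independent of $\omega$, with marginal $\gamma_n$ and correlation
$$\rho_s=e^{-s/(2R_n^2)}.$$
For fixed $t>0$,
$$z=x_t-x_0\sim N(0,t_nI/n),\qquad t_n=2R_n^2(1-\rho_t)\to t .$$
Thus $(x_0,x_t)$ is a pair at squared distance close to $t$, in a region of radius about $R_n$. Define
$$\mathrm{MSE}_t(\Phi)=\mathbb E\big[(\hat K(x_0,x_t)-K(x_0,x_t))^2\big].$$

**Definition 2.2.** *A sequence of feature maps $\Phi_n$ is* consistent *if $\mathbb E\|\Phi_n(x_0)\|^2<\infty$ and, for each fixed $s\ge0$,*
$$\mathbb E\big[\hat K(x_0,x_s)-K(x_0,x_s)\big]\to0 .$$

Unbiased maps are consistent, as is any sequence with $\mathrm{MSE}_s\to0$ for all $s\ge0$. The map may be tailored to $K$, $R_n$ and $t$. Consistency rules out a constant map tuned to one distance.

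## 3 ORTHOGONAL RANDOM FEATURES AND THE CHARM FUNCTION

For independent $w\sim\mu_n$ and $z$ as above, put
$$v_n=\operatorname{Var}\cos\langle w,z\rangle,\qquad \chi_n=\operatorname{Var}K(z).$$

**Proposition 3.1.** *For every RBF and all $n,k$,*
$$\mathrm{MSE}_t(\Phi_k^{\rm iid})=\frac{v_n-\chi_n}{kn},\qquad \mathrm{MSE}_t(\Phi_k^{\rm ort})=\frac{v_n-n\chi_n}{kn}.$$

The gain from orthogonality is therefore proportional to the variance of the kernel value itself. It is never negative in this averaged sense.

**Corollary 3.2.** *If $\mu_n$ is concentrated, then $n\chi_n\to\frac12t^2e^{-t}$ and*
$$n\,\mathrm{MSE}_t(\Phi_k^{\rm ort})\to\frac1k\,e^{-t}\Big(\cosh t-1-\frac{t^2}2\Big).\tag{1}$$

The charm of the Gaussian kernel at squared distance $t$ is $\Psi_K=4t^2e^{-t}$. Hence $\chi_n\sim\Psi_K/(8n)$, in agreement with the pointwise results of Yu et al. (2016) and Choromanski et al. (2018).

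## 4 OPTIMALITY AMONG ALL CONSISTENT FEATURE MAPS

For $\alpha>1$ and $\kappa\ge1$, define
$$g_{\alpha,\kappa}(\tau)=\frac1\alpha+\Big(\kappa-\frac1\alpha\Big)\exp\Big(-\frac{\kappa\tau}{\kappa-1/\alpha}\Big),$$
$$B_\alpha(t)=\int_0^t(t-\tau)e^{-(t-\tau)}\big(g_{\alpha,1}(\tau)-e^{-\tau}\big)\,d\tau .$$

**Theorem 4.1 (Lower bound).** *Let $\mu_n$ be concentrated and fix $\alpha>1$. Every consistent sequence of feature maps $\Phi_n:\mathbb R^n\to\mathbb R^{D_n}$ with $D_n\le\alpha n$ satisfies, for every $t>0$,*
$$\liminf_{n\to\infty}\ n\,\mathrm{MSE}_t(\Phi_n)\ge B_\alpha(t).$$

Since $g_{2,1}(\tau)=e^{-\tau}\cosh\tau$, we have
$$B_2(t)=e^{-t}\Big(\cosh t-1-\frac{t^2}2\Big),$$
which is exactly the limit (1) for one block.

**Theorem 4.2 (Optimality of orthogonal features).** *Let $\mu_n$ be concentrated and fix $k\ge1$. Every consistent sequence of feature maps with $D_n\le2kn$ satisfies, for every $t>0$,*
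$$\liminf_{n\to\infty}\frac{\mathrm{MSE}_t(\Phi_n)}{\mathrm{MSE}_t(\Phi_k^{\rm ort})}\ge\frac k{2k-1}.$$
*In particular, $\Phi_1^{\rm ort}$ asymptotically minimizes the error at every distance among consistent maps into $\mathbb R^{2n}$.*

### 4.1 The Geometry Behind the Bound

Theorem 4.1 rests on three lemmas. Write $X=\hat K(x_0,x_t)$, and take variances over both the seed and the pair. Some variation of $X$ is needed to follow the true kernel value. The first lemma shows that this part is the same for all consistent maps, and equals the charm term.

**Lemma 4.3.** *Let $\mu_n$ be concentrated and $\Phi_n$ consistent, with $\mathrm{MSE}_t(\Phi_n)=O(1/n)$. Then $\operatorname{Var}X=O(1/n)$ and*
$$n\,\mathrm{MSE}_t(\Phi_n)\ge n\operatorname{Var}X-\tfrac12t^2e^{-t}-o(1).$$

Let $P_sF(x)=\mathbb E[F(x_s)\mid x_0=x]$, with $\omega$ held fixed. For $s>0$ the function $P_s\Phi$ is smooth, and we write $J_s=\nabla P_s\Phi$ for its $D\times n$ Jacobian. For random fields $A,B$ of $D\times n$ matrices, define a norm and an *overlap*:
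$$\|A\|_n^2=\frac1n\mathbb E\|A(x_0)\|_F^2,\qquad O_\tau(A,B)=\frac1n\mathbb E\|A(x_0)^\top B(x_\tau)\|_F^2 .$$
If $J$ is the Jacobian of a local isometry, then $O_\tau(J,J)$ is the mean squared cosine of the principal angles between two tangent spaces. The second lemma shows that overlap forces variance.

**Lemma 4.4.** *Suppose $\mathbb E\|\Phi(x_0)\|^2<\infty$ and $\mathbb EX^2<\infty$. For every integer $L\ge2$ and $h=t/L$,*
$$n\operatorname{Var}X\ge h^2\sum_{1\le i\le j\le L-1}O_{(j-i)h}\big(J_{ih},J_{(L-j)h}\big).$$

The third lemma shows that overlap is unavoidable. By the singular values of a $D\times n$ matrix $J$ we mean the square roots of the $n$ eigenvalues of $J^\top J$.

**Lemma 4.5.** *Let $\alpha>1$ and $D_n\le\alpha n$. For each $n$, let $J,A,B$ be random fields of $D_n\times n$ matrices such that*
$$\|J\|_n\to1,\qquad \|A-J\|_n+\|B-J\|_n\to0,\qquad \|P_sJ-e^{-s/2}J\|_n\to0\quad(s>0).$$
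*Let $\pi_n$ be the law of a uniformly chosen singular value of $J(x_0)$. Suppose the $\pi_n$ have bounded fourth moments and converge weakly to $\pi$. Then $\int\sigma^2d\pi=1$, $\kappa:=\int\sigma^4d\pi\in[1,\infty)$, and for every $\tau\ge0$,*
$$\liminf_{n\to\infty}O_\tau(A,B)\ge g_{\alpha,\kappa}(\tau).$$

The idea is that the overlap starts at $\kappa\ge1$ and initially decays at relative rate at most one. It cannot fall below $1/\alpha$, because all the tangent spaces lie in $\mathbb R^{\alpha n}$. It is also completely monotone in $\tau$, and $g_{\alpha,\kappa}$ is the smallest function with these properties.

The bound is sharp because one block of orthogonal features parametrizes a product of $n$ circles. Its tangent vectors turn through the angles $\langle w_i,z\rangle$ in mutually orthogonal planes. The limiting overlap is $\mathbb E\cos^2(\sqrt\tau\,\xi)=g_{2,1}(\tau)$, with $\xi\sim N(0,1)$.

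### 4.2 Orthogonality Is Necessary

**Theorem 4.6.** *Let $\mu_n$ be concentrated and $\Phi_n$ consistent, with $D_n\le2n$. Suppose $\limsup n\,\mathrm{MSE}_t(\Phi_n)\le B_2(t)$ for one $t>0$. Then $D_n/n\to2$, and the singular values of the smoothed Jacobian $e^{t/4}J_{t/2}(x_0)$ satisfy*
$$\frac1n\,\mathbb E\sum_{i=1}^n(\sigma_i-1)^2\to0 .$$

For Fourier features with frequency matrix $W$, the unsmoothed Jacobian satisfies $\nabla\Phi^\top\nabla\Phi=W^\top W/m$. The conclusion is thus the nonlinear analogue of orthogonality of $W$. The dimension $2n$ also has a classical counterpart: a closed flat $n$-manifold admits no smooth isometric immersion in $\mathbb R^{2n-1}$ (Tompkins, 1939).

## 5 CONSEQUENCES AND LIMITS

### 5.1 Gram Matrices and Worst-Case Error

Consider a Gaussian cloud with unknown centre,
$$y_i=\sqrt{\rho_t}\,c+\sqrt{1-\rho_t}\,u_i\qquad(1\le i\le N),$$
where $c,u_1,\dots,u_N$ are independent with law $\gamma_n$. Its typical pairwise distance is $\sqrt t$, which is comparable to the bandwidth. Let $\mathbf K$ and $\hat{\mathbf K}$ be its true and estimated Gram matrices.

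**Corollary 5.1.** *Let $\mu_n$ be concentrated and $\Phi_n$ consistent, with $D_n\le2n$. Fix $t>0$.*

*(a) If $\Phi_n$ is independent of the cloud, then for any $N=N_n\ge2$,*
$$\mathbb E\|\hat{\mathbf K}-\mathbf K\|_F^2\ge(1-o(1))\,\mathbb E\|\hat{\mathbf K}^{\rm ort}-\mathbf K\|_F^2,$$
*where $\hat{\mathbf K}^{\rm ort}$ uses one block.*

*(b) If $\sup_x\mathbb E\|\Phi_n(x)\|^4\le e^{o(n)}$, then for every $\varepsilon>0$,*
$$\liminf_{n\to\infty}\ n\sup_{|\|x-y\|^2-t|\le\varepsilon}\mathbb E\big[(\hat K(x,y)-K(x,y))^2\big]\ge B_2(t).$$

The Frobenius error in (a) controls the spectral and ridge regression bounds of Choromanski et al. (2018, §5). We make no claim about the regression risk itself, or about maps fitted to the cloud, for example by centring it.

### 5.2 Beyond the Gaussian Kernel

Suppose $\phi$ is continuous, $\phi(0)=1$, and $\phi(\|x-y\|)$ is positive definite in every dimension. By Schoenberg (1938), $\phi(r)=\mathbb Ee^{-Sr^2/2}$ for a random variable $S\ge0$. Gaussian kernels correspond to constant $S>0$. For Matérn and Laplace kernels, $S$ is not constant.

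**Theorem 5.2.** *Let $\phi$ be as above and nonconstant, and fix $t>0$. Then $\Phi_1^{\rm ort}$ asymptotically minimizes $\mathrm{MSE}_t$ among consistent maps into $\mathbb R^{2n}$ if and only if $\phi$ is Gaussian. Otherwise there are unbiased maps $\Phi_n$ into $\mathbb R^{2n}$ with*
$$\liminf_{n\to\infty}\ n\big(\mathrm{MSE}_t(\Phi_1^{\rm ort})-\mathrm{MSE}_t(\Phi_n)\big)\ge\operatorname{Var}(e^{-St/2})>0 .$$

The improvement comes from stratifying the lengths, in the spirit of the norm couplings of Reid et al. (2025) and the radial rules of Belhadji et al. (2024).

## 6 CONCLUSION

For the Gaussian kernel in high dimension, one block of orthogonal random features attains the least possible error among consistent maps into $\mathbb R^{2n}$ on a growing domain. It does so at every distance, because its tangent spaces separate as quickly as the kernel and the ambient dimension allow. We have not determined the exact optimum for partial blocks, for $k\ge2$ blocks, or for non-Gaussian scale mixtures.

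# APPENDIX

We use the following standard facts about Hermite expansions (Janson, 1997). Write $F=\sum_jF_j\in L^2(\gamma_n)$, with $F_j$ of Hermite degree $j$. Then $P_sF_j=\rho_s^jF_j$. The gradient $\nabla F_j$ has Hermite degree $j-1$, and
$$\mathbb E\|\nabla F_j\|_F^2=\frac{nj}{R_n^2}\,\mathbb E\|F_j\|^2 .$$
Every limiting argument below applies equally along a subsequence of dimensions.

## 7 Proofs of results from Section 3

### 7.1 Proof of Proposition 3.1

By the law of total variance, $\mathbb E\operatorname{Var}(\cos\langle w,z\rangle\mid z)=v_n-\chi_n$. This gives the iid formula.

For one orthogonal block, $\mathbb E[\hat K\mid z]=K(z)$, so
$$\mathrm{MSE}_t=\operatorname{Var}\hat K-\chi_n.\tag{2}$$
The coordinates of $z$ in any orthonormal basis are iid Gaussians, and the lengths are independent of them. The $n$ variables $\cos\langle w_i,z\rangle$ are therefore iid, and $\operatorname{Var}\hat K=v_n/n$. Given $z$, the errors of different blocks are independent and centred, so $k$ blocks divide the error by $k$. ∎

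### 7.2 Proof of Corollary 3.2

Write $z=\sqrt{t_n/n}\,\xi$ with $\xi\sim N(0,I)$, and put $u=\sqrt{t_n/n}\,w$.

**Lemma 7.1.** *For every RBF,*
$$K(z)=\mathbb EK(z)+\beta_n(\|\xi\|^2-n)+\Delta,\qquad \beta_n=-\frac1{2n}\mathbb E\big[\|u\|^2e^{-\|u\|^2/2}\big].$$
*The three terms are orthogonal, and $\mathbb E\Delta^2\le3/n^2$.*

*Proof.* The function $\cos\langle u,\xi\rangle$ has only even Hermite components. Its component of degree two is
$$-\tfrac12e^{-\|u\|^2/2}\big(\langle u,\xi\rangle^2-\|u\|^2\big).$$
Averaging over $u$ gives $\beta_n(\|\xi\|^2-n)$.

For two vectors $u,u'$, the components of degree $2j$ have inner product $e^{-(\|u\|^2+\|u'\|^2)/2}\langle u,u'\rangle^{2j}/(2j)!$. Take independent copies $u,u'$, and let $\theta$ be the angle between their uniformly distributed directions. Summing over $j\ge2$,
$$\mathbb E\Delta^2\le\mathbb E\Big[e^{-(\|u\|^2+\|u'\|^2)/2}\cosh(\|u\|\|u'\|)\cos^4\theta\Big]\le\mathbb E\cos^4\theta=\frac3{n(n+2)}.\qquad∎$$

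Under concentration, $\|u\|^2\to t$ in probability. By bounded convergence,
$$n\beta_n\to-\tfrac12te^{-t/2},\qquad v_n\to\tfrac12(1+e^{-2t})-e^{-t}=e^{-t}(\cosh t-1).$$
Also $n\chi_n=2n^2\beta_n^2+O(1/n)\to\frac12t^2e^{-t}$. Proposition 3.1 now gives (1). ∎

## 8 Proofs of results from Section 4

We first record what consistency implies. Expand $\Phi_n=\sum_j\Phi_{n,j}$ by Hermite degree. Let $\nu_n$ place mass $\mathbb E\|\Phi_{n,j}(x_0)\|^2$ at $\lambda=j/(2R_n^2)$. Then
$$q_n(s):=\mathbb E\hat K(x_0,x_s)=\int e^{-\lambda s}\,\nu_n(d\lambda).$$

**Lemma 8.1.** *Let $\mu_n$ be concentrated and $\Phi_n$ consistent. Put $J=e^{t/4}J_{t/2}$. Then $q_n'(t)\to-\frac12e^{-t/2}$, $\|J\|_n\to1$, and for every $s>0$,*
$$\|e^{s/2}J_s-J\|_n\to0,\qquad\|P_sJ-e^{-s/2}J\|_n\to0 .$$

*Proof.* Concentration gives $\mathbb EK(x_0,x_s)\to e^{-s/2}$, so $q_n(s)\to e^{-s/2}$ for all $s\ge0$. By the continuity theorem for Laplace transforms, $\int f\,d\nu_n\to f(1/2)$ for every bounded continuous $f$ on $[0,\infty)$. The first three claims follow from
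$$q_n'(t)=-\int\lambda e^{-\lambda t}d\nu_n,\qquad \|J\|_n^2=\int2\lambda e^{t(1/2-\lambda)}d\nu_n,$$
$$\|e^{s/2}J_s-J\|_n^2=\int2\lambda\Big(e^{s(1/2-\lambda)}-e^{(t/2)(1/2-\lambda)}\Big)^2d\nu_n .$$
The last claim follows from the third, since $P_sJ_{t/2}=\rho_s^{-1}J_{s+t/2}$ and $\rho_s\to1$. ∎

### 8.1 Proof of Lemma 4.3

We have $\operatorname{Var}X\le2\,\mathrm{MSE}_t+2\chi_n=O(1/n)$.

The vectors $x_s-x_0$ and $x_s+x_0$ are independent, with covariances $2(1\mp\rho_s)R_n^2I/n$. Let $\xi,\eta$ be their standardized versions at $s=t$. The derivative in $s$ of the log-density of the pair, at $s=t$, is
$$Z=a_n(\|\xi\|^2-n)+b_n(\|\eta\|^2-n),$$
where
$$a_n=\frac{\rho_t}{4R_n^2(1-\rho_t)}\to\frac1{2t},\qquad b_n=-\frac{\rho_t}{4R_n^2(1+\rho_t)}\to0 .$$

For fixed $n$, the likelihood ratio of this Gaussian family is differentiable in $L^2$ at $s=t$. Since $X\in L^2$, we get $q_n'(t)=\mathbb E[XZ]$. Moreover,
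$$|\operatorname{Cov}(X,\|\eta\|^2)|\le\sqrt{2n\operatorname{Var}X}=O(1).$$
Lemma 8.1 therefore gives $\operatorname{Cov}(X,\|\xi\|^2)\to-te^{-t/2}$. By Lemma 7.1,
$$n\operatorname{Cov}(X,K(z))=n\beta_n\operatorname{Cov}(X,\|\xi\|^2)+O(n^{-1/2})\to\tfrac12t^2e^{-t}.$$
The claim follows from Corollary 3.2 and
$$\mathrm{MSE}_t\ge\operatorname{Var}(X-K(z))=\operatorname{Var}X-2\operatorname{Cov}(X,K(z))+\chi_n.\qquad∎$$

### 8.2 Proof of Lemma 4.4

**Part I: An orthogonal decomposition.** Put $y_i=x_{ih}$. Let $E_i^+$ denote conditional expectation given $(\omega,y_i,\dots,y_L)$, and $E_j^-$ conditional expectation given $(\omega,y_0,\dots,y_j)$. For $i\le j$, the Markov property shows that these operators commute. Their product is conditional expectation given $(\omega,y_i,\dots,y_j)$. By reversibility,
$$E_i^+E_j^-X=\big\langle P_{ih}\Phi(y_i),\,P_{(L-j)h}\Phi(y_j)\big\rangle .$$

For $1\le i\le j\le L-1$, define
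$$\Pi_{ij}=(E_{i-1}^+-E_i^+)(E_{j+1}^--E_j^-).$$
The two factors are commuting orthogonal projections, so $\Pi_{ij}$ projects onto the intersection of their ranges. The first factors have orthogonal ranges for distinct $i$, and the second factors for distinct $j$. Hence the $\Pi_{ij}$ are mutually orthogonal. They also annihilate constants, so Bessel's inequality gives
$$\operatorname{Var}X\ge\sum_{i\le j}\mathbb E(\Pi_{ij}X)^2=\sum_{i\le j}\mathbb E\langle U_i,V_j\rangle^2,\tag{3}$$
where
$$U_i=P_{(i-1)h}\Phi(y_{i-1})-P_{ih}\Phi(y_i),\qquad V_j=P_{(L-j-1)h}\Phi(y_{j+1})-P_{(L-j)h}\Phi(y_j).$$
Given $(\omega,y_i,\dots,y_j)$, the vectors $U_i$ and $V_j$ are independent and centred. If $\Gamma_i,\Gamma_j'$ are their conditional covariance matrices, then
$$\mathbb E\langle U_i,V_j\rangle^2=\mathbb E\operatorname{tr}(\Gamma_i\Gamma'_j).$$

**Part II: From covariances to Jacobians.** One step of the chain from $x$, in either direction, has the form
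$$x'=\rho_hx+b\zeta,\qquad \zeta\sim N(0,I),\qquad b^2=(1-\rho_h^2)R_n^2/n.$$
For $F\in L^2(\gamma_n;\mathbb R^D)$, differentiating the Gaussian transition density gives
$$M:=\mathbb E[F(x')\zeta^\top]=(b/\rho_h)\,\nabla P_hF(x).$$
Projection onto the orthonormal variables $\zeta_1,\dots,\zeta_n$ gives $\operatorname{Cov}(F(x'))\succeq MM^\top$. Also,
$$\frac{b^2}{\rho_h^2}=\frac{R_n^2}n\big(e^{h/R_n^2}-1\big)\ge\frac hn .$$
Taking $F=P_{(i-1)h}\Phi$ and $F=P_{(L-j-1)h}\Phi$, we obtain
$$\Gamma_i\succeq\frac hn\,(J_{ih}J_{ih}^\top)(y_i),\qquad\Gamma_j'\succeq\frac hn\,(J_{(L-j)h}J_{(L-j)h}^\top)(y_j).$$
The trace of a product of positive semidefinite matrices is monotone in each factor. By stationarity, the $(i,j)$ term of (3) is thus at least $(h^2/n)\,O_{(j-i)h}(J_{ih},J_{(L-j)h})$. ∎

### 8.3 Proof of Lemma 4.5

Bounded fourth moments make $\sigma^2$ uniformly integrable, so $\int\sigma^2d\pi=1$. Fatou's lemma gives $\kappa<\infty$, and Cauchy–Schwarz gives $\kappa\ge1$.

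**Part I: Truncation.** Fix $T>0$. Let $[A]$ be the matrix $A$ with each singular value $\sigma$ replaced by $\min(\sigma,T)$. This is the Frobenius projection onto the convex set $\{\|A\|_{\rm op}\le T\}$, so it is 1-Lipschitz. Also $AA^\top\succeq[A][A]^\top$.

Put $N=[J]$ and $G_n(\tau)=O_\tau(N,N)$. Then
$$\sqrt{O_\tau(A,B)}\ge\sqrt{O_\tau([A],[B])}\ge\sqrt{G_n(\tau)}-T\|A-J\|_n-T\|B-J\|_n .$$
Hence, for every $T$,
$$\liminf_nO_\tau(A,B)\ge\liminf_nG_n(\tau).\tag{4}$$
As $n\to\infty$,
$$\|N\|_n^2\to m_T:=\int\min(\sigma,T)^2d\pi,\qquad G_n(0)\to\kappa_T:=\int\min(\sigma,T)^4d\pi,$$
$$\|J-N\|_n^2\to\varepsilon_T^2:=\int(\sigma-T)_+^2\,d\pi .$$
As $T\to\infty$, we have $m_T\to1$, $\kappa_T\to\kappa$ and $T^2\varepsilon_T^2\le\int_{\sigma>T}\sigma^4d\pi\to0$. Together with (4), this settles the case $\tau=0$.

**Part II: The initial decay.** Fix $s>0$. Jensen's inequality, conditional on $(\omega,x_0)$, gives
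$$\sqrt{G_n(s)}\ge\sqrt{O_0(N,P_sN)}\ge e^{-s/2}\sqrt{G_n(0)}-T\|P_sN-e^{-s/2}N\|_n .$$
Since $P_s$ is a contraction, the last norm is at most $2\|J-N\|_n+o(1)$. Therefore
$$\liminf_n\sqrt{G_n(s)}\ge e^{-s/2}\sqrt{\kappa_T}-2T\varepsilon_T.\tag{5}$$

**Part III: The dimension constraint.** Let $\Sigma=NN^\top$. In the Hilbert space of random $D_n\times D_n$ matrix fields,
$$G_n(\tau)=\tfrac1n\langle\Sigma,P_\tau\Sigma\rangle .$$
By the Hermite expansion, $G_n$ is a nonnegative mixture of exponentials $e^{-\lambda\tau}$ with $\lambda\ge0$. The constant field $I_{D_n}$ is fixed by $P_\tau$. Projecting $\Sigma$ onto it shows that the mass at $\lambda=0$ is at least
$$\frac{(\mathbb E\operatorname{tr}\Sigma)^2}{nD_n}\ge\frac{\|N\|_n^4}\alpha .$$
Thus $H_n=G_n-\|N\|_n^4/\alpha$ is also a nonnegative mixture of exponentials. Moreover $H_n(0)\to\kappa_T-m_T^2/\alpha$, which is positive because $\kappa_T\ge m_T^2>0$ and $\alpha>1$. For $0<s\le\tau$, Jensen's inequality gives
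$$H_n(\tau)\ge H_n(0)\left(\frac{H_n(s)}{H_n(0)}\right)^{\tau/s}.\tag{6}$$

Take $s$ small enough that $\kappa e^{-s}>1/\alpha$. Combine (4), (5) and (6), letting first $n\to\infty$ and then $T\to\infty$:
$$\liminf_nO_\tau(A,B)\ge\frac1\alpha+\Big(\kappa-\frac1\alpha\Big)\left(\frac{\kappa e^{-s}-1/\alpha}{\kappa-1/\alpha}\right)^{\tau/s}.$$
As $s\to0$, the right side tends to $g_{\alpha,\kappa}(\tau)$. ∎

### 8.4 Proof of Theorem 4.1

We may assume the liminf is finite, and pass to a subsequence attaining it. By Lemma 4.3, $n\operatorname{Var}X$ is bounded.

Let $J=e^{t/4}J_{t/2}$, and let $\pi_n$ be its singular value law. Lemma 4.4 with $L=2$ gives
$$n\operatorname{Var}X\ge\frac{t^2}4e^{-t}\int\sigma^4d\pi_n .$$
So the $\pi_n$ have bounded fourth moments. Pass to a further subsequence along which $\pi_n\to\pi$ weakly, and put $\kappa=\int\sigma^4d\pi$.

Fix $L$ and put $h=t/L$. By Lemma 8.1, Lemma 4.5 applies to $A=e^{ih/2}J_{ih}$ and $B=e^{(L-j)h/2}J_{(L-j)h}$. Grouping the terms of Lemma 4.4 by $l=j-i$ gives
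$$\liminf_nn\operatorname{Var}X\ge h^2\sum_{l=0}^{L-2}(L-1-l)\,e^{-(t-lh)}\,g_{\alpha,\kappa}(lh).$$
As $L\to\infty$, the right side converges to $\int_0^t(t-\tau)e^{-(t-\tau)}g_{\alpha,\kappa}(\tau)\,d\tau$. Since
$$\tfrac12t^2e^{-t}=\int_0^t(t-\tau)e^{-(t-\tau)}e^{-\tau}\,d\tau,$$
Lemma 4.3 yields
$$\liminf_nn\,\mathrm{MSE}_t(\Phi_n)\ge\int_0^t(t-\tau)e^{-(t-\tau)}\big(g_{\alpha,\kappa}(\tau)-e^{-\tau}\big)\,d\tau.\tag{7}$$

Finally, with $u=\kappa-1/\alpha$ we have $g_{\alpha,\kappa}(\tau)=1/\alpha+u\,e^{-\tau-\tau/(\alpha u)}$. This is strictly increasing in $\kappa$. Since $\kappa\ge1$, the right side of (7) is at least $B_\alpha(t)$. ∎

### 8.5 Proof of Theorem 4.2

Let $\alpha=2k$, $p=\alpha/(\alpha-1)\in(1,2]$ and $q=e^{-\tau}$. The second derivative of $q^p$ is at least $p(p-1)$ on $(0,1]$. By Taylor's theorem,
$$g_{\alpha,1}(\tau)-e^{-\tau}=\frac{q^p-1-p(q-1)}p\ge\frac{p-1}2(1-q)^2=\frac{g_{2,1}(\tau)-e^{-\tau}}{2k-1}.$$
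Hence $B_{2k}(t)\ge B_2(t)/(2k-1)$. By (1), $n\,\mathrm{MSE}_t(\Phi_k^{\rm ort})\to B_2(t)/k>0$. Theorem 4.1 completes the proof. ∎

### 8.6 Proof of Theorem 4.6

For $\tau>0$, the derivative of $g_{\alpha,1}(\tau)$ with respect to $1/\alpha$ is $1-(1+u)e^{-u}>0$, where $u=\tau/(1-1/\alpha)$. Thus $B_\alpha(t)>B_2(t)$ for $1<\alpha<2$. By Theorem 4.1, no subsequence can satisfy $D_n\le\alpha n$ with $\alpha<2$. Hence $D_n/n\to2$.

As in §8.4, the laws $\pi_n$ have bounded fourth moments, and (7) holds with $\alpha=2$ along any subsequence with $\pi_n\to\pi$. Strict monotonicity in $\kappa$ forces $\kappa=1$. Then $\int(\sigma^2-1)^2d\pi=0$, so $\pi=\delta_1$. The whole sequence therefore converges to $\delta_1$, and uniform integrability gives $\int(\sigma-1)^2d\pi_n\to0$. ∎

## 9 Proofs of results from Section 5

### 9.1 Proof of Corollary 5.1

(a) For $i\ne j$, the pair $(y_i,y_j)$ has the law of $(x_0,x_t)$. Therefore
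$$\mathbb E\|\hat{\mathbf K}-\mathbf K\|_F^2\ge N(N-1)\,\mathrm{MSE}_t(\Phi_n).$$
Equality holds for orthogonal features, which are exact on the diagonal. Apply Theorem 4.2.

(b) By Cauchy–Schwarz, the MSE at any pair is at most $2\sup_x\mathbb E\|\Phi_n(x)\|^4+2\le e^{o(n)}$. The chi-squared tail bound gives $\mathbb P(|\|z\|^2-t|>\varepsilon)\le e^{-cn}$ for some $c>0$ and all large $n$. Pairs outside the stated range thus contribute $o(1/n)$ to $\mathrm{MSE}_t$. Apply Theorem 4.1. ∎

### 9.2 Proof of Theorem 5.2

If $S$ is a positive constant, multiply the inputs by $\sqrt S$. This replaces $R_n^2$ by $SR_n^2$ and $t$ by $St$, and Theorem 4.2 applies.

Now suppose $S$ is not constant. The measure $\mu_n$ is the law of $\sqrt S\,\zeta$, with $\zeta\sim N(0,I)$ independent of $S$. Let $Q$ be the quantile function of $\|w\|$. Define $\Phi_n$ by one orthogonal block with lengths $Q(U_i)$, where the $U_i$ are independent and uniform on $((i-1)/n,i/n)$. These intervals partition $(0,1)$ up to a null set, so $\Phi_n$ is unbiased and (2) holds. The $n$ cosines are still independent.

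The conditional mean of a cosine whose frequency has length $Q(u)$ is
$$b(u)=\exp\big(-t_nQ(u)^2/(2n)\big).$$
This function is monotone with values in $[0,1]$. Its oscillations over the intervals sum to at most one, so $\sum_i\operatorname{Var}b(U_i)\le1$. With $U$ uniform on $(0,1)$, the law of total variance gives
$$n\operatorname{Var}\hat K=v_n-\operatorname{Var}b(U)+\frac1n\sum_i\operatorname{Var}b(U_i).$$
By (2) and Proposition 3.1,
$$n\big(\mathrm{MSE}_t(\Phi_1^{\rm ort})-\mathrm{MSE}_t(\Phi_n)\big)\ge\operatorname{Var}b(U)-\frac1n .$$
Since $\|w\|^2/n\to S$ in distribution, the right side tends to $\operatorname{Var}(e^{-St/2})>0$. As $n\,\mathrm{MSE}_t(\Phi_1^{\rm ort})\le v_n\le1$, this is an improvement by a constant factor. ∎
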